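\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\dpair}[2]{\left\langle#1,#2\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Size-Extensive Low-Rank Approximation]
{Size-Extensive Low-Rank Approximation of Coulomb Ground State Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error estimates for low-rank approximation in Sobolev spaces usually deteriorate with the order of the tensor. For the electronic Schr\"odinger equation, the order is the number $N$ of electrons and the Tucker rank $r$ is the number of spin orbitals. Computations rely on the expectation that a fixed number of orbitals per electron gives a fixed energy error per electron. We prove this for optimized orbitals, with the optimal rate.

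Consider $M$ fixed nuclei with charges at least one, such that no unit ball carries a total charge larger than $Z$. For every $r\geq N$, the lowest energy at Tucker rank $r$ exceeds the exact ground state energy by at most $CNM/(r-N+M)$, where $C$ depends only on $Z$. For neutral molecules this is at most $CN^2/r$. We assume neither a spectral gap nor any decay of the ground state. Systems of well separated two-electron ions attain the bound up to a constant factor.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Low-Rank Approximation in High Dimensions}
A function of $N$ variables has Tucker rank at most $r$ if it can be built from $r$ functions of each single variable. In $L^2$, such approximations are obtained by truncating the higher-order singular value decomposition. The squared error is bounded by a sum of $N$ tails of singular values, one for each direction.

For partial differential equations the relevant norm is that of $H^1$. This case was analyzed by Ali and Nouy \cite{AN1, AN2}, who treat $H^1$ as an intersection of spaces with smoothness in one direction. Their estimates involve derivatives of the singular functions, and some of the constants in \cite{AN2} grow exponentially with $N$. It is then natural to ask what rank is really needed for large $N$. We answer this question for one of their motivating examples, the electronic Schr\"odinger equation, with the error measured in the energy.

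\subsection{The Basis Set Error}
Let $E_N$ be the ground state energy of $N$ electrons in the field of $M$ fixed nuclei. Let $E_N(r)$ be the lowest energy of antisymmetric functions with Tucker rank at most $r$. Thus, $E_N(N)$ is the Hartree--Fock energy, and for $r>N$ we obtain the multiconfiguration energies, which converge to $E_N$, see \cite{Fr, Lew}. In quantum chemistry one chooses $r$ proportional to the size of the molecule and expects an error that is also proportional to this size. Such an error is called \emph{size-extensive}. A small error per electron does not require a small error in norm, so we can not expect to obtain it by projecting the ground state.

For a fixed system, much is known about the limit $r\to\infty$. Partial wave expansions for helium were analyzed in \cite{Hill}. Sobolev \cite{Sob} proved that the eigenvalues of the kinetic energy density operator behave like $k^{-2}$, see also \cite{FS}. When his constant is nonzero, this rules out a squared $H^1$-error smaller than a multiple of $1/r$. Cioslowski and Strasburger \cite{CS} used formal asymptotics to predict an energy error of at least the order $N^2/r$, with a system dependent prefactor. Mixed regularity leads to sparse expansions whose rates, though not the constants, are essentially independent of $N$, see \cite{Ys, GH}. Error bounds for plane waves in a periodic cell were recently proved in \cite{BTSB}. At the other end, $r=N$, the error for large systems was estimated in \cite{Bach, GS}. We are not aware of an earlier bound for molecules that is size-extensive and decays like $1/r$.

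The purpose of this work is to prove such a bound. Suppose the nuclear charges are at least one and every unit ball carries a total nuclear charge of at most $Z$. We show that
\begin{align}\label{eq:intro}
    E_N(r)-E_N\leq C(Z)\,\frac{NM}{r-N+M},\qquad r\geq N.
\end{align}
For neutral molecules of any size and shape, $C(Z)/\varepsilon$ orbitals per electron therefore suffice for an error $\varepsilon\leq 1$ per electron. We also show that \eqref{eq:intro} is attained, up to a constant, by well separated two-electron ions.

Several ideas in the proof come from earlier work. Averaging over random phases is taken from Lieb's variational principle \cite{Lieb}. Our screening estimate is a quantum counterpart of the isotropic averaging of a particle's position, used for classical Coulomb gases in \cite{Th}. The decomposition of the Coulomb kernel is a smooth version of the one in \cite{FL}.

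We proceed as follows. Section \ref{sec:prelim} fixes the setting. In Section \ref{sec:reg} we prove regularity of ground states in one direction, uniformly in $N$ and $M$. In Section \ref{sec:error} we construct the approximation and prove \eqref{eq:intro}. Section \ref{sec:lower} contains the lower bound.

\section{Preliminaries}\label{sec:prelim}
We write $A\lesssim B$ if $A\leq CB$, with $C$ depending only on the number $Z$ from Assumption \ref{ass:nuclei}. All $L^2$ norms are denoted by $\|\cdot\|_0$, and $\dpair{f}{Af}$ is understood as a quadratic form. Differences are denoted by $\delta_hf:=f(\cdot+h)-f$.

\subsection{Antisymmetric Tensors}
Let $\Omega:=\R^3\times\{\uparrow,\downarrow\}$ and let $V_n$ be the space of antisymmetric functions in $H^1(\Omega^n)$. We suppress spin variables in the notation. If $A$ is an operator on $L^2(\Omega)$, then $A^{(j)}$ denotes its action on the $j$-th variable.

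\begin{definition}[Antisymmetric Tucker Format]
    For $r\geq n$, the set $\mc T_r^n$ consists of all $v\in V_n$ such that $v\in U\otimes\cdots\otimes U$ for some subspace $U\subset H^1(\Omega)$ with $\dim U\leq r$.
\end{definition}

\subsection{Coulomb Hamiltonians}
Given positions $a_\nu\in\R^3$ and charges $Z_\nu$, $1\leq\nu\leq M$, set
\begin{align*}
    H_n:=\sum_{j=1}^n\Big(-\frac12\Delta_{x_j}-\sum_{\nu=1}^M\frac{Z_\nu}{|x_j-a_\nu|}\Big)
    +\sum_{1\leq i<j\leq n}\frac1{|x_i-x_j|}.
\end{align*}
The infima of $\dpair{v}{H_nv}$ over $L^2$-normalized $v$ in $V_n$ and in $\mc T^n_r$ are denoted by $E_n$ and $E_n(r)$, respectively.

\begin{assumption}\label{ass:nuclei}
    We have $M\geq 1$, $Z_\nu\geq1$ for all $\nu$, and $\sum_{|a_\nu-x|\leq1}Z_\nu\leq Z$ for all $x\in\R^3$.
\end{assumption}

We frequently use Hardy's inequality $\||x-b|^{-1}f\|_0\leq2\|\nabla f\|_0$ on $\R^3$. The operator $H_n$ is self-adjoint on $H^2$. By the HVZ theorem \cite[Section XIII.5]{RS}, $E_n\leq E_{n-1}$, where $E_0=0$, and $E_n$ is an isolated eigenvalue if the inequality is strict.

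Let $g\geq0$ be smooth, radial and supported in the unit ball, and set $g_{z,t}:=g((\cdot-z)/t)$. By homogeneity, we can normalize $g$ such that
\begin{align}\label{eq:fdl}
    W(x,x'):=\frac1{|x-x'|}=\int_0^\infty\!\!\int_{\R^3}g_{z,t}(x)g_{z,t}(x')\,\frac{dz\,dt}{t^5}.
\end{align}

\begin{lemma}\label{lemma:mult}
    Let $k$ be a function on $\R^3$ with $|k(y)|\leq|y-b|^{-1}$ and $|\nabla k(y)|\leq|y-b|^{-2}$. Then, for all $h\in\R^3$,
    \begin{align*}
        \|\delta_h(kf)\|_0\lesssim|h|^{1/2}\|f\|_{H^{7/4}}.
    \end{align*}
\end{lemma}
\begin{proof}
    With a smooth cutoff at distance $|h|$ from $b$, write $k=k_0+k_1$, where $\|k_0\|_0\lesssim|h|^{1/2}$ and $\|\nabla k_1\|_0+\|k_1\|_{L^6}\lesssim|h|^{-1/2}$. Then,
    \begin{align*}
        \|\delta_h(kf)\|_0\leq2\|k_0f\|_0+|h|\|\nabla(k_1f)\|_0
        \lesssim|h|^{1/2}\big(\|f\|_{L^\infty}+\|\nabla f\|_{L^3}\big),
    \end{align*}
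    and we conclude by Sobolev embedding.
\end{proof}

\subsection{Wavelets}\label{sec:wav}
For $L>0$, let $\{e_\alpha\}$ be an orthonormal basis of $L^2(\Omega)$ obtained by dilating a fixed, sufficiently smooth tensor product Daubechies basis \cite{Dau}. Each $e_\alpha$ has a \emph{size} $\ell_\alpha\in\{L,L/2,L/4,\ldots\}$, and the scaling functions have size $L$. We fix a point $x_\alpha$ in the support of $e_\alpha$. The following properties hold.
\begin{itemize}
    \item The support of $e_\alpha$ has diameter at most $\ell_\alpha$, and $\|\nabla e_\alpha\|_0\lesssim\ell_\alpha^{-1}$.
    \item A ball of radius $\ell$ contains a bounded number of the $x_\alpha$ with $\ell_\alpha=\ell$.
    \item If $\ell_\alpha<L$, then $e_\alpha$ is orthogonal to polynomials of degree at most two.
    \item The basis is unconditional in $H^1(\Omega)$.
\end{itemize}
For $f$ with values in a Hilbert space, $\ell<L$ and $k\in\{0,1,2\}$, we have
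\begin{align}\label{eq:wav}
    \sum_{\ell_\alpha=\ell}\|\dpair{e_\alpha}{f}\|^2\lesssim\ell^{2k}\sup_{|h|\leq2\ell}\|\delta_h\nabla^kf\|_0^2.
\end{align}
Indeed, subtract a polynomial of degree $k$ and apply Poincar\'e's inequality on $B=B(x_\alpha,\ell)$. This bounds each term by a multiple of $\ell^{2k-3}\int_B\int_B\|\nabla^kf(y)-\nabla^kf(y')\|^2\,dy\,dy'$, and these balls have bounded overlap.

\section{Regularity of Ground States in One Direction}\label{sec:reg}
From here up to Theorem \ref{thm:main} we suppose that Assumption \ref{ass:nuclei} holds, that $N\geq2$, and that $E:=E_N$ is an eigenvalue with a normalized eigenfunction $u\in V_N\cap H^2$. We write $x=x_1$, $X=(x_2,\ldots,x_N)$ and
\begin{align*}
    H_N=-\frac12\Delta_x+H_{N-1}-\Phi(x),\qquad
    \Phi(x):=\sum_\nu\frac{Z_\nu}{|x-a_\nu|}-\sum_{j\geq2}\frac1{|x-x_j|}.
\end{align*}
The form $q[\phi]:=\dpair{\phi}{(H_N-E)\phi}$ is defined on all of $H^1(\Omega^N)$. Since $(H_N-E)u=0$,
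\begin{align}\label{eq:ims}
    q[u+\phi]=q[\phi],\qquad q[Fu]=\tfrac12\big\||\nabla F|u\big\|_0^2,
\end{align}
for all $\phi\in H^1(\Omega^N)$ and all real bounded Lipschitz functions $F$.

\subsection{Screening}
Both sums in $\Phi$ grow with the size of the system and can not be estimated separately. We instead use the fact that adding an electron to any $(N-1)$-particle state gives an energy of at least $E$. Let $d(z)=d(z,X)$ be the distance from $z$ to the set $\{a_1,\ldots,a_M,x_2,\ldots,x_N\}$.

\begin{lemma}\label{lemma:insert}
    There is an absolute constant $C_0$ such that, for all $z\notin\{a_1,\ldots,a_M\}$,
    \begin{align*}
        H_{N-1}-E-\Phi(z)+C_0\,d(z)^{-2}\geq0\quad\text{on }V_{N-1}.
    \end{align*}
\end{lemma}
\begin{proof}
    First, let $f\in V_{N-1}$ be supported in $\{X:d(z,X)\geq t\}$. Let $\varphi$ be the normalized first Dirichlet eigenfunction of $B(z,t)$, with spin up. The $N$ terms in the antisymmetrization of $\varphi\otimes f$ have disjoint supports. Since $\varphi$ is radial, by Newton's theorem it interacts with all other charges as a point charge at $z$. Thus,
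    \begin{align*}
        E\|f\|_0^2\leq\dpair{f}{\Big(H_{N-1}-\Phi(z)+\frac{\pi^2}{2t^2}\Big)f}.
    \end{align*}
    For general $f$, take a real $\theta\in C_c^\infty(1,2)$ with $\int\theta(s)^2\,ds/s=1$. We apply the above to $f_t:=\theta(d/t)f\in V_{N-1}$ and integrate with respect to $dt/t$. We have $\int|f_t|^2\,dt/t=|f|^2$, and $t\geq d/2$ on the support of $f_t$. Since $|\nabla_Xd|\leq1$,
    \begin{align*}
        \int\|\nabla f_t\|_0^2\,\frac{dt}t
        =\|\nabla f\|_0^2+\int\big\||\nabla_X\theta(d/t)|f\big\|_0^2\,\frac{dt}t
        \leq\|\nabla f\|_0^2+C\|f/d\|_0^2.
    \end{align*}
    The last term is finite by Hardy's inequality, and the statement follows.
\end{proof}

Next, we average over $z$. Let $Y_R(y):=e^{-|y|/R}/|y|$. Then, $\mu_R:=Y_R/(4\pi R^2)$ is a probability density and
\begin{align}\label{eq:yukawa}
    \mu_R*\frac1{|\cdot|}=\frac1{|\cdot|}-Y_R,\qquad
    \int_{|z-b|<R}\frac{\mu_R(z-x)}{|z-b|^2}\,dz\leq\frac{C_1}R\,Y_R(x-b),
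\end{align}
with an absolute constant $C_1$. The identity follows by Fourier transform. For the inequality we may take $R=1$. If $|x-b|\geq2$, then $Y_1(z-x)\leq2eY_1(x-b)$. Otherwise, Newton's theorem bounds the integral by $|x-b|^{-1}$.

Let $R_0:=\max\{10^8,2C_0C_1\}$ and fix a parameter $L\geq R_0$. No implicit constant below depends on $L$. With $\varrho(x):=\min_\nu|x-a_\nu|$, we define the length scale
\begin{align*}
    R(x):=\min\big\{L,\max\{R_0,\varrho(x)^{4/5}\}\big\}.
\end{align*}
This function is Lipschitz with constant at most $1/100$.

\begin{lemma}\label{lemma:screen}
    Let $\mc V(x):=2\sum_\nu Z_\nu Y_{R(x)}(x-a_\nu)+C_0R(x)^{-2}$. For $x\notin\{a_1,\ldots,a_M\}$,
    \begin{align}\label{eq:screen}
        H_{N-1}-E-\Phi(x)+\mc V(x)\geq\frac12\sum_{j\geq2}Y_{R(x)}(x-x_j)\quad\text{on }V_{N-1}.
    \end{align}
    Moreover, for $f\in H^1(\R^3)$ and with $C$ depending only on $Z$,
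    \begin{align}\label{eq:V}
        \dpair{f}{\mc Vf}\leq\tfrac12\|\nabla f\|_0^2+C\|f/R\|_0^2.
    \end{align}
\end{lemma}
\begin{proof}
    We integrate Lemma \ref{lemma:insert} against $\mu_R(z-x)\,dz$ with $R=R(x)$. By \eqref{eq:yukawa}, the average of $\Phi(z)$ is
    \begin{align*}
        \Phi(x)-\sum_\nu Z_\nu Y_R(x-a_\nu)+\sum_{j\geq2}Y_R(x-x_j).
    \end{align*}
    Furthermore, $d(z)^{-2}\leq R^{-2}+\sum_b1_{|z-b|<R}|z-b|^{-2}$, where $b$ runs over nuclei and electrons. Hence, the average of $C_0d(z)^{-2}$ is at most $C_0R^{-2}+\frac12\sum_bY_R(x-b)$. Since $Z_\nu\geq1$, this gives \eqref{eq:screen}.

    The nuclei with $|x-a_\nu|\geq1$ contribute $\lesssim R(x)^{-2}$ to $\mc V(x)$. If $\varrho(x)^{4/5}\leq R_0$, this is immediate from Assumption \ref{ass:nuclei}, since then $R(x)=R_0$. Otherwise, $|x-a_\nu|/R(x)\geq|x-a_\nu|^{1/5}$ for all $\nu$, and the contribution is bounded by a multiple of
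    \begin{align*}
        \sum_{k\geq\varrho(x)-1}k^2e^{-k^{1/5}}\lesssim\varrho(x)^{-2}\leq R(x)^{-2}.
    \end{align*}
    For the remaining nuclei, Hardy's inequality on $B=B(a_\nu,1)$ gives
    \begin{align*}
        \int_B\frac{|f|^2}{|x-a_\nu|}\leq\frac1{4Z}\int_B|\nabla f|^2+C\int_B|f|^2.
    \end{align*}
    We multiply by $2Z_\nu$ and sum. Since $R=R_0$ on these balls, \eqref{eq:V} follows.
\end{proof}

\subsection{Local Particle Numbers}
Choose a maximal family of points $z_m$ such that the balls $B(z_m,R_m/3)$ are disjoint, where $R_m:=R(z_m)$. We write $tB_m:=B(z_m,tR_m)$. By the Lipschitz bound on $R$, the balls $B_m$ cover $\R^3$ and the balls $10B_m$ have bounded overlap. Define
\begin{align*}
    n_m(X):=\#\{j\geq2:x_j\in10B_m\},\qquad w_m:=1+R_mn_m,\qquad
    \kappa_m:=\|1_{10B_m}(x)\,w_m^8u\|_0.
\end{align*}

\begin{lemma}\label{lemma:moments}
    We have $\sum_m\kappa_m^2\lesssim1$.
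\end{lemma}
\begin{proof}
    With $R=R(x)$ and $t_j:=|x-x_j|/R$, set
    \begin{align*}
        w:=1+R\sum_{j\geq2}e^{-2t_j},\qquad
        S:=1+R\sum_{j\geq2}\frac{e^{-t_j}}{t_j}=1+R^2\sum_{j\geq2}Y_R(x-x_j).
    \end{align*}
    Then, $w\leq S$. The gradient in all variables satisfies $|\nabla w|\lesssim\sum_j(1+t_j)e^{-2t_j}$. By the Cauchy--Schwarz inequality, $R^2|\nabla w|^2\lesssim wS$.

    For $0\leq k\leq15$, the function $F:=Rw^{k/2}$ is bounded, Lipschitz and symmetric in $X$. Let $\langle\cdot\rangle$ denote the mean with respect to $|u|^2$. By Lemma \ref{lemma:screen}, $q[Fu]\geq\langle w^k(S/2-C)\rangle$. Together with \eqref{eq:ims}, this yields
    \begin{align*}
        \langle w^kS\rangle\lesssim\langle w^k\rangle+k^2\langle w^{k-1}S\rangle.
    \end{align*}
    Thus, $\langle S\rangle\lesssim1$, and $\langle w^kS\rangle\lesssim\langle w^{k-1}S\rangle$ for $k\geq1$. We obtain $\langle w^{16}\rangle\lesssim1$. Since $w_m\lesssim w$ for $x\in10B_m$, the statement follows from the bounded overlap.
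\end{proof}

\subsection{Local Regularity}
We fix $m$ and pass to the variable $y=(x-z_m)/R_m$. Functions are rescaled unitarily, so that $L^2$ norms are unchanged. Split $\Phi=\Phi_{\rm near}+\Phi_{\rm far}$, where $\Phi_{\rm near}$ collects the nuclei and electrons located in $10B_m$. If $10B_m$ contains a nucleus, then $\varrho(z_m)\leq10\max\{R_0,\varrho(z_m)^{4/5}\}$ and therefore $R_m\lesssim1$. Hence, in every case,
\begin{align}\label{eq:near}
    R_m\Big(n_m+\sum_{a_\nu\in10B_m}Z_\nu\Big)\lesssim w_m.
\end{align}
For $f\in V_{N-1}$ and a constant $C_2$, we define
\begin{align*}
    \fa_y[f]:=R_m^2\dpair{f}{\big(H_{N-1}-E-\Phi_{\rm far}(z_m+R_my)\big)f}+C_2\dpair{f}{w_mf}.
\end{align*}
The next lemma shows that this form controls its own derivatives in $y$. We thus never need to estimate the far field itself.

\begin{lemma}\label{lemma:harnack}
    There is a constant $C_2\lesssim1$ such that, for $|y|\leq7$ and $|\beta|\leq2$,
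    \begin{align*}
        \|f\|_0^2\leq\fa_0[f]\lesssim\fa_y[f],\qquad|\partial_y^\beta\fa_y[f]|\lesssim\fa_0[f].
    \end{align*}
\end{lemma}
\begin{proof}
    For $x\in8B_m$, we average Lemma \ref{lemma:insert} over $z\in B(x,R_m)$. Since $\Phi_{\rm far}$ is harmonic in $10B_m$, its average is $\Phi_{\rm far}(x)$. All far charges have distance at least $R_m$ from $z$. By \eqref{eq:near}, the averages of $|\Phi_{\rm near}(z)|$ and $d(z)^{-2}$ are thus $\lesssim R_m^{-2}w_m$. For a suitable $C_2$ we obtain $\fa_y[f]\geq\|f\|_0^2$ for $|y|<8$. Therefore, $y\mapsto\fa_y[f]$ is a non-negative harmonic function on this ball. The statement follows from Harnack's inequality and the interior derivative estimates.
\end{proof}

Let $A(y):V_{N-1}\to V_{N-1}^*$ be the operator of the form $\fa_y$. On $|y|\leq7$ the Schr\"odinger equation reads
\begin{align}\label{eq:local}
    \mc Lu:=-\tfrac12\Delta_yu+A(y)u=Gu,\qquad G:=R_m^2\Phi_{\rm near}+C_2w_m.
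\end{align}
By \eqref{eq:near}, for fixed $X$ we have $G=\sum_bc_b|y-b|^{-1}+C_2w_m$ with $\sum_b|c_b|\lesssim w_m$. For $\phi$ supported in $|y|\leq7$, Hardy's inequality thus gives
\begin{align}\label{eq:G}
    \|G\phi\|_0\lesssim\|w_m\nabla_y\phi\|_0,\qquad
    |\dpair{\phi}{G\phi}|\lesssim\|w_m\phi\|_0\|\nabla_y\phi\|_0.
\end{align}
For functions of $y$ with values in $V_{N-1}$ we use the norm
\begin{align*}
    \|\phi\|_{\mc E}^2:=\|\nabla_y\phi\|_0^2+\int\fa_0[\phi(y)]\,dy
\end{align*}
and its dual norm $\|\cdot\|_{\mc E^*}$. We write $\|\cdot\|_s$ for the norm that is $H^s$ in $y$ and $L^2$ in $X$.

\begin{proposition}\label{prop:reg}
    There is a function $\tilde u$, supported in $|y|\leq6$ and equal to $u$ for $|y|\leq4$, such that for all $h\in\R^3$
    \begin{align*}
        \|\tilde u\|_{\mc E}+\|w_m^8\tilde u\|_0+\|w_m\tilde u\|_{7/4}\lesssim\kappa_m,\qquad
        \|\delta_h\nabla_y\tilde u\|_{\mc E}\lesssim|h|^{1/2}\kappa_m.
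    \end{align*}
\end{proposition}
\begin{proof}
    Take smooth cutoffs $\chi_1,\chi_2,\chi_3$ supported in $|y|<6$, with $\chi_k=1$ near the support of $\chi_{k+1}$ and $\chi_3=1$ for $|y|\leq4$. Set $u_k:=\chi_ku$ and $\tilde u:=u_3$. Since $u\in H^2$, the norms $\|u_k\|_{\mc E}$ and $\|\nabla_yu_k\|_{\mc E}$ are finite.

    We test \eqref{eq:local} with $\chi_1^2u$. By Lemma \ref{lemma:harnack} and \eqref{eq:G}, $\|u_1\|_{\mc E}^2\lesssim\kappa_m\|u_1\|_{\mc E}+\kappa_m^2$. Hence, $\|u_k\|_{\mc E}\lesssim\kappa_m$ for $k=1,2,3$.

    Next, let $\phi$ be supported in $|y|\leq6$ and $|h|\leq1$. Then, $\mc L\delta_h\phi=\delta_h\mc L\phi-(\delta_hA)\phi(\cdot+h)$. Testing with $\delta_h\phi$ and using Lemma \ref{lemma:harnack}, we get
    \begin{align}\label{eq:diff}
        \|\delta_h\phi\|_{\mc E}\lesssim\|\delta_h\mc L\phi\|_{\mc E^*}+|h|\|\phi\|_{\mc E}.
    \end{align}
    For $k=2,3$ we have $\mc Lu_k=F_k:=Gu_k-\frac12[\Delta_y,\chi_k]u_{k-1}$. We apply \eqref{eq:diff} to $u_2$, use $\|\delta_hF_2\|_{\mc E^*}\leq|h|\|F_2\|_0$ and let $h\to0$. With \eqref{eq:G} and an integration by parts in $y$,
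    \begin{align*}
        \|\nabla_yu_2\|_{\mc E}\lesssim\|w_m\nabla_yu_2\|_0+\kappa_m
        \leq\|w_m^2u_2\|_0^{1/2}\|\Delta_yu_2\|_0^{1/2}+\kappa_m.
    \end{align*}
    Since $\|\Delta_yu_2\|_0\lesssim\|\nabla_yu_2\|_{\mc E}$, we obtain $\|\nabla_yu_k\|_{\mc E}+\|u_k\|_2\lesssim\kappa_m$ for $k=2,3$. H\"older's inequality in $X$ and in the Fourier variable of $y$ now gives
    \begin{align*}
        \|w_mu_3\|_{7/4}\leq\|u_3\|_2^{7/8}\|w_m^8u_3\|_0^{1/8}\lesssim\kappa_m.
    \end{align*}
    We apply Lemma \ref{lemma:mult} for each fixed $X$ and conclude $\|\delta_hF_3\|_0\lesssim|h|^{1/2}\kappa_m$.

    Finally, let $\partial$ be a first order derivative in $y$. Then, $\mc L\partial u_3=\partial F_3-(\partial A)u_3$, and by Lemma \ref{lemma:harnack}
    \begin{align*}
        \|\delta_h\mc L\partial u_3\|_{\mc E^*}\lesssim\|\delta_hF_3\|_0
        +|h|\big(\|u_3\|_{\mc E}+\|\nabla_yu_3\|_{\mc E}\big)\lesssim|h|^{1/2}\kappa_m.
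    \end{align*}
    By \eqref{eq:diff}, the last claim holds for $|h|\leq1$. For $|h|>1$ it follows from $\|\nabla_yu_3\|_{\mc E}\lesssim\kappa_m$.
\end{proof}

\section{Energy Error Analysis of the Tucker Format}\label{sec:error}
\subsection{Choice of Orbitals}
We take the basis from Section \ref{sec:wav}, with the same $L$ as in the definition of $R$, and split it according to
\begin{align*}
    \mc P:=\{\alpha:L\ell_\alpha^3>R(x_\alpha)^4\},\qquad
    \mc Q:=\{\alpha:L\ell_\alpha^3\leq R(x_\alpha)^4\}.
\end{align*}

\begin{lemma}\label{lemma:count}
    We have $\#\mc P\lesssim ML$. If $L=R_0$, then $\mc P=\emptyset$.
\end{lemma}
\begin{proof}
    Let $\alpha\in\mc P$ have size $\ell$ and put $\tau:=L\ell^3\leq L^4$. Then, $R(x_\alpha)<L$, which is impossible if $L=R_0$. Moreover, $\tau\geq1$ and $\varrho(x_\alpha)\leq\tau^{5/16}$. The number of such $\alpha$ is bounded by a multiple of
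    \begin{align*}
        M\big(1+\tau^{15/16}\ell^{-3}\big)=M\big(1+L\tau^{-1/16}\big).
    \end{align*}
    We sum over the $\lesssim\log L$ values of $\tau$, which form a geometric sequence.
\end{proof}

For $\alpha\in\mc Q$ we have $\ell_\alpha\leq R(x_\alpha)$. We partition $\mc Q$ into sets $\mc Q_m$ such that $x_\alpha\in B_m$ for $\alpha\in\mc Q_m$. For these indices,
\begin{align*}
    \operatorname{supp}e_\alpha\subset3B_m,\qquad\ell_\alpha/R_m\leq2\eta_m,\qquad
    \text{where }\eta_m:=(R_m/L)^{1/3}\leq1.
\end{align*}
Let $P$, $Q$, $Q_m$ and $\pi_\alpha$ be the $L^2$-orthogonal projections associated with $\mc P$, $\mc Q$, $\mc Q_m$ and $\{\alpha\}$, respectively. All of our error terms will be summed by means of Lemma \ref{lemma:moments}, in the form
\begin{align}\label{eq:sum}
    \sum_mR_m^{-1}\eta_m^3\kappa_m^2\lesssim L^{-1}.
\end{align}

Suppose that $\|f\|_0\leq\lambda$ and $\|\delta_h\nabla_y^kf\|_0\leq\lambda|h|^{1/2}$ for all $h$, where $k\in\{0,1,2\}$. Then,
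\begin{align}\label{eq:level}
    \sum_{\alpha\in\mc Q_m,\ \ell_\alpha=sR_m}\|\dpair{e_\alpha}{f}\|^2\lesssim s^{2k+1}\lambda^2,
    \qquad\|Q_mf\|_0\lesssim\eta_m^{k+1/2}\lambda.
\end{align}
For sizes below $L$, the first bound is \eqref{eq:wav}. For the size $L$ we have $s\geq1$ and it is Bessel's inequality. The second bound follows by summing over $s\leq2\eta_m$.

\begin{lemma}\label{lemma:tail}
    Let $|c_\alpha|\leq2$ and $\phi_m:=\sum_{\alpha\in\mc Q_m}c_\alpha\pi_\alpha^{(1)}u$. Then,
    \begin{align*}
        \|\phi_m\|_0&\lesssim\eta_m^{5/2}\kappa_m,&\|\phi_m\|_{\mc E}&\lesssim\eta_m^{3/2}\kappa_m,\\
        \|w_m\phi_m\|_0&\lesssim\eta_m^2\kappa_m,&\|w_m\nabla_y\phi_m\|_0&\lesssim\eta_m\kappa_m.
    \end{align*}
\end{lemma}
\begin{proof}
    Let $u_\alpha\in V_{N-1}$ be the coefficients of $u$ in the first variable. For $\alpha\in\mc Q_m$ they agree with those of $\tilde u$. We use Proposition \ref{prop:reg} and apply \eqref{eq:level}, with $k=2$ for values in $L^2$ and with $k=1$ for values in $(V_{N-1},\fa_0)$. Summing over $\alpha\in\mc Q_m$ with $\ell_\alpha=sR_m$, we get
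    \begin{align*}
        \sum\|u_\alpha\|_0^2\lesssim s^5\kappa_m^2,\qquad\sum\fa_0[u_\alpha]\lesssim s^3\kappa_m^2.
    \end{align*}
    By H\"older's and Bessel's inequalities,
    \begin{align*}
        \sum\|w_mu_\alpha\|_0^2\leq\Big(\sum\|u_\alpha\|_0^2\Big)^{7/8}\|w_m^8\tilde u\|_0^{1/4}
        \lesssim s^{35/8}\kappa_m^2\lesssim s^4\kappa_m^2.
    \end{align*}
    Basis functions of equal size have bounded overlap, and $\|\nabla_ye_\alpha\|_0\lesssim s^{-1}$. The statement follows from the triangle inequality over $s\leq2\eta_m$.
\end{proof}

\subsection{Truncation by Random Phases}
The projection $P^{\otimes N}u$ may carry very little of the mass of $u$ when $N$ is large. We therefore decompose all of $u$ into pieces of low rank and estimate their mean energy.

Let $\omega_\alpha$, $\alpha\in\mc Q$, be independent and uniformly distributed on the unit circle. Define the unitary operator
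\begin{align*}
    T:=P+\sum_{\alpha\in\mc Q}\omega_\alpha\pi_\alpha,
\end{align*}
and let $\widetilde T$ be an independent copy. For a kernel $K\geq0$, set $K[\phi]:=\int K(x_1,x_2)|\phi|^2$ and
\begin{align*}
    I(K):=\E\Big(K[T^{(1)}\widetilde T^{(2)}u]-K[T^{(1)}u]-K[\widetilde T^{(2)}u]+K[u]\Big).
\end{align*}

\begin{lemma}\label{lemma:phases}
    For $r=N+\#\mc P$ we have
    \begin{align*}
        E_N(r)-E\leq N\,\E\,q[T^{(1)}u]+\binom N2I(W).
    \end{align*}
\end{lemma}
\begin{proof}
    Expand $u$ in Slater determinants of the $e_\alpha$. For $J\subset\mc Q$ with $\#J\leq N$, let $u_J$ collect the determinants whose indices in $\mc Q$ form exactly the set $J$. Then, $u_J\in\mc T_r^N$, $\sum_J\|u_J\|_0^2=1$, and
    \begin{align*}
        T^{\otimes N}u=\sum_J\Big(\prod_{\alpha\in J}\omega_\alpha\Big)u_J.
    \end{align*}
    The operator $T$ is bounded on $H^1(\Omega)$, uniformly in the phases. Since it is unitary on $L^2(\Omega)$, the same bound holds for $T^{\otimes N}$ in each direction of $H^1(\Omega^N)$. By Parseval's identity for $H^1$-valued functions,
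    \begin{align*}
        \E\,q[T^{\otimes N}u]=\sum_Jq[u_J]\geq E_N(r)-E.
    \end{align*}

    We claim that the mean energy does not decrease if each particle receives its own independent copy of $T$. The one-particle terms of $H_N$ are unaffected. For the pair terms, by \eqref{eq:fdl} it suffices to consider $f\otimes f$ with $f=g_{z,t}$. Put $\pi_0:=P$ and let $\beta,\gamma$ run over $\{0\}\cup\mc Q$. Then,
    \begin{align*}
        \E\,(T^*fT\otimes T^*fT)=\E(T^*fT)\otimes\E(T^*fT)
        +\sum_{\beta\neq\gamma}\pi_\beta f\pi_\gamma\otimes\pi_\gamma f\pi_\beta.
    \end{align*}
    For $\beta\neq\gamma$, the operator $\pi_\beta f\pi_\gamma$ has rank at most one, say $\pi_\beta f\pi_\gamma=\varphi\dpair{\varphi'}{\cdot}$. By antisymmetry, the expectation of the corresponding term in the state $u$ is $-\|\dpair{\varphi\otimes\varphi'}{u}\|_0^2\leq0$, with the inner product taken in the first two variables. This proves the claim.

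    With independent copies, the change of each pair term is the sum of the two changes caused by a single copy, plus $I(W)$. Collecting all changes caused by a single copy gives $\sum_j\E\,q[T^{(j)}u]=N\,\E\,q[T^{(1)}u]$.
\end{proof}

From now on, $\phi_m$ denotes the function from Lemma \ref{lemma:tail} with $c_\alpha=\omega_\alpha-1$. Thus, $T^{(1)}u-u=\sum_m\phi_m$, and $\phi_m$ is supported in $x\in3B_m$.

\begin{lemma}\label{lemma:one}
    For every choice of phases, $q[T^{(1)}u]\lesssim L^{-1}$.
\end{lemma}
\begin{proof}
    Let $q^+[\phi]:=q[\phi]+\dpair{\phi}{\mc V(x)\phi}$ for $\phi$ antisymmetric in $X$. By \eqref{eq:screen}, this is the integral over $x$ of a non-negative quadratic form in $(\phi(x),\nabla_x\phi(x))$. Hence, by \eqref{eq:ims} and the bounded overlap,
    \begin{align*}
        q[T^{(1)}u]\leq q^+\Big[\sum_m\phi_m\Big]\lesssim\sum_mq^+[\phi_m].
    \end{align*}
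    We have $R_m^2q[\phi_m]=\dpair{\phi_m}{(\mc L-G)\phi_m}$. By Lemma \ref{lemma:harnack}, \eqref{eq:G}, \eqref{eq:V} and Lemma \ref{lemma:tail},
    \begin{align*}
        R_m^2q^+[\phi_m]\lesssim\|\phi_m\|_{\mc E}^2+\|w_m\phi_m\|_0^2\lesssim\eta_m^3\kappa_m^2.
    \end{align*}
    We conclude with \eqref{eq:sum}.
\end{proof}

\subsection{The Pair Terms}
We split $W=W_{\rm s}+W_{\rm l}$, where $W_{\rm s}$ is the part of the integral \eqref{eq:fdl} with $t\leq R(z)$. The kernel $W_{\rm s}$ is symmetric and satisfies
\begin{align*}
    0\leq W_{\rm s}(x,x')\leq|x-x'|^{-1},\qquad|\nabla_xW_{\rm s}(x,x')|\lesssim|x-x'|^{-2}.
\end{align*}
The Lipschitz bound on $R$ has the following consequences.
\begin{enumerate}
    \item[(i)] If $x\in3B_m$ and $W_{\rm s}(x,x')\neq0$, then $x'\in6B_m$.
    \item[(ii)] If $\alpha\in\mc Q$ and the support of $e_\alpha$ meets $6B_m$, then it lies in $8B_m$.
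    \item[(iii)] If $3B_m$ meets $3B_{m'}$, then $R_m\leq2R_{m'}$ and $3B_m\subset10B_{m'}$.
    \item[(iv)] If $t>R(z)$ and $B(z,t)$ meets $3B_m$, then $R_m\leq2t$ and $|z-z_m|\leq7t$.
\end{enumerate}

\begin{lemma}\label{lemma:short}
    We have $(N-1)I(W_{\rm s})\lesssim L^{-1}$.
\end{lemma}
\begin{proof}
    Set $\xi_1:=(T^{(1)}-1)u$, $\xi_2:=(\widetilde T^{(2)}-1)u$ and $\xi:=(\widetilde T^{(2)}-1)\xi_1$, so that $T^{(1)}\widetilde T^{(2)}u=u+\xi_1+\xi_2+\xi$. We expand the squares and use $W_{\rm s}\geq0$. Since $\E\,W_{\rm s}[\xi_2]=\E\,W_{\rm s}[\xi_1]$ and $\E\,\xi=Q^{(1)}Q^{(2)}u$,
    \begin{align}\label{eq:short}
        I(W_{\rm s})\leq4\,\E\,W_{\rm s}[\xi_1]+3\,\E\,W_{\rm s}[\xi]
        +2\Re\big\langle Q^{(1)}Q^{(2)}u,W_{\rm s}(x_1,x_2)u\big\rangle.
    \end{align}
    By the bounded overlap, (i), (ii) and Hardy's inequality in $x$,
    \begin{align*}
        W_{\rm s}[\xi_1]+W_{\rm s}[\xi]\lesssim
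        \sum_m\|1_{8B_m}(x_2)\phi_m\|_0\|1_{8B_m}(x_2)\nabla_x\phi_m\|_0.
    \end{align*}
    If $\phi$ is antisymmetric in $X$, then $(N-1)\|1_{8B_m}(x_2)\phi\|_0^2\leq\|w_m\phi\|_0^2$. Since $\nabla_x=R_m^{-1}\nabla_y$, Lemma \ref{lemma:tail} and \eqref{eq:sum} give the desired bound for the first two terms in \eqref{eq:short}.

    For the last term, let $f_{m,j}:=Q_m^{(1)}\big(W_{\rm s}(x_1,x_j)u\big)$. By antisymmetry,
    \begin{align}\label{eq:cross}
        (N-1)\big\langle Q^{(1)}Q^{(2)}u,W_{\rm s}(x_1,x_2)u\big\rangle
        =\sum_m\Big\langle Q_m^{(1)}u,\sum_{j\geq2}Q^{(j)}f_{m,j}\Big\rangle.
    \end{align}
    By (i) and (ii), $f_{m,j}$ and $Q^{(j)}f_{m,j}$ are supported in $x_j\in8B_m$, where $n_m$ does not depend on $x_j$. At each point at most $n_m$ terms of the inner sum are nonzero. Thus,
    \begin{align*}
        \Big\|\sum_{j\geq2}Q^{(j)}f_{m,j}\Big\|_0^2\leq\sum_{j\geq2}\|n_m^{1/2}f_{m,j}\|_0^2
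        \lesssim R_m^{-2}\eta_m\|n_m\tilde u\|_{7/4}^2\lesssim R_m^{-2}\eta_m\kappa_m^2.
    \end{align*}
    In the second step we fixed $X$, applied Lemma \ref{lemma:mult} to the kernel $R_mW_{\rm s}(z_m+R_my,x_j)$, and used \eqref{eq:level} with $k=0$. By Lemma \ref{lemma:tail}, $\|Q_m^{(1)}u\|_0\lesssim\eta_m^{5/2}\kappa_m$. Hence, \eqref{eq:cross} is bounded by \eqref{eq:sum} as well.
\end{proof}

For the long range part we use that $T$ displaces charge only locally. The resulting dipole interactions are not absolutely summable in space, but they are bounded in $L^2$.

\begin{lemma}\label{lemma:long}
    We have $\binom N2I(W_{\rm l})\lesssim NL^{-1}$.
\end{lemma}
\begin{proof}
    For a real bounded function $f$, define the self-adjoint operator $D(f):=\E(T^*fT)-f$ and set $\Lambda(f):=\sum_jD(f)^{(j)}u$. Then,
    \begin{align*}
        \binom N2I(f\otimes f)=\sum_{i<j}\big\langle D(f)^{(i)}u,D(f)^{(j)}u\big\rangle
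        \leq\frac12\|\Lambda(f)\|_0^2.
    \end{align*}
    It thus suffices to show
    \begin{align}\label{eq:goal}
        \iint_{t>R(z)}\|\Lambda(g_{z,t})\|_0^2\,\frac{dz\,dt}{t^5}\lesssim\frac NL.
    \end{align}
    We have $D(f)=\sum_mD_m(f)$, and accordingly $\Lambda(f)=\sum_m\Lambda_m(f)$, with
    \begin{align*}
        D_m(f):=-Q_mf+Q_mfQ-fQ_m+\sum_{\alpha\in\mc Q_m}\pi_\alpha f\pi_\alpha.
    \end{align*}
    The operator $D_m(f)$ depends only on the values of $f$ in $3B_m$ and vanishes for constant $f$. Its range consists of functions supported in $3B_m$. Hence,
    \begin{align*}
        \|\Lambda_m(f)\|_0^2\leq N\|(1+n')^{1/2}D_m(f)^{(1)}u\|_0^2,\qquad
        n':=\#\{j\geq2:x_j\in3B_m\}.
    \end{align*}

    Let $|f|_m:=\sup_{6B_m}(R_m|\nabla f|+R_m^2|\nabla^2f|)$. After subtracting $f(z_m)$, the $C^2$ norm of $f$ on $|y|\leq6$ is $\lesssim|f|_m$. By \eqref{eq:level} with $k=1$,
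    \begin{align*}
        \|w_mQ_m^{(1)}(fu)\|_0\lesssim\eta_m^{3/2}\|w_mf\tilde u\|_{7/4}\lesssim\eta_m^{3/2}\kappa_m|f|_m.
    \end{align*}
    The other three terms of $D_m(f)^{(1)}u$ involve only the functions $Q_{m'}^{(1)}u$ for which $3B_{m'}$ meets $3B_m$. There are boundedly many such $m'$, and by (iii) they satisfy $1+n'\leq w_{m'}$ and $\eta_{m'}\lesssim\eta_m$. With Lemma \ref{lemma:tail} and \eqref{eq:sum} we obtain
    \begin{align}\label{eq:theta}
        \|\Lambda_m(f)\|_0\lesssim\theta_m|f|_m,\qquad
        \theta_m^2:=N\eta_m^3\sum_{m'}\kappa_{m'}^2,\qquad
        \sum_m\frac{\theta_m^2}{R_m}\lesssim\frac NL.
    \end{align}

    Let $p_m\in L^2(\Omega^N)^3$ consist of the values of $\Lambda_m$ at the three coordinate functions, and set $p(x):=\sum_m|B_m|^{-1}1_{B_m}(x)p_m$. By \eqref{eq:theta}, $\|p_m\|_0\lesssim R_m\theta_m$ and $\int\|p(x)\|_0^2\,dx\lesssim N/L$. Now let $f=g_{z,t}$ with $t>R(z)$. In $\Lambda_m(f)$ we subtract from $f$ the linear function whose gradient is the mean of $\nabla f$ over $B_m$. This gives
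    \begin{align*}
        \Big\|\Lambda(f)-\int p\cdot\nabla f\,dx\Big\|_0^2
        \lesssim\Big({\sum_m}'\theta_m\frac{R_m^2}{t^2}\Big)^2
        \lesssim\frac1t{\sum_m}'\theta_m^2R_m.
    \end{align*}
    Here, the sums run over those $m$ for which $3B_m$ meets $B(z,t)$, and we used $\sum'_mR_m^3\lesssim t^3$, which follows from (iv). Again by (iv), the integral of the right-hand side over $t>R(z)$ is bounded by a multiple of
    \begin{align*}
        \sum_m\theta_m^2R_m\int_{R_m/2}^\infty\frac{dt}{t^3}\lesssim\frac NL.
    \end{align*}
    Finally, by \eqref{eq:fdl} and Plancherel's theorem,
    \begin{align*}
        \iint\Big\|\int p\cdot\nabla g_{z,t}\,dx\Big\|_0^2\frac{dz\,dt}{t^5}
        =\int\frac{4\pi}{|\zeta|^2}\|\zeta\cdot\hat p(\zeta)\|_0^2\,d\zeta
        \leq4\pi\int\|p(x)\|_0^2\,dx\lesssim\frac NL.
    \end{align*}
    This proves \eqref{eq:goal}.
\end{proof}

\subsection{The Error Bound}
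We can now state the main result. It no longer requires that $E_N$ is an eigenvalue.

\begin{theorem}\label{thm:main}
    Let Assumption \ref{ass:nuclei} hold. There is a constant $C$, depending only on $Z$, such that for all $r\geq N\geq1$
    \begin{align*}
        0\leq E_N(r)-E_N\leq C\,\frac{NM}{r-N+M}.
    \end{align*}
    If $M\leq N$, in particular for neutral molecules, then $E_N(r)-E_N\leq CN^2/r$.
\end{theorem}
\begin{proof}
    For $N=1$ the error is zero. Suppose that $N\geq2$ and that $E_N$ is an eigenvalue. By Lemmas \ref{lemma:phases}--\ref{lemma:long}, for every $L\geq R_0$,
    \begin{align*}
        E_N(N+\#\mc P)-E_N\lesssim N/L.
    \end{align*}
    By Lemma \ref{lemma:count}, $\#\mc P\leq C_3ML$. If $r-N\geq C_3MR_0$, we choose $L=(r-N)/(C_3M)$. Otherwise, we choose $L=R_0$, so that $\mc P=\emptyset$. In both cases, $N+\#\mc P\leq r$ and $1/L\lesssim M/(r-N+M)$.

    In general, let $n\leq N$ be the smallest number with $E_n=E_N$. Since $E_1<0$, we have $n\geq1$, and $E_n$ is an eigenvalue by the HVZ theorem. For all $k\leq s$ it holds $E_{k+1}(s+1)\leq E_k(s)$. Indeed, we can approximate the orbitals in $H^1$ by compactly supported ones and add an electron in a widely spread orbital far away. Therefore,
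    \begin{align*}
        E_N(r)-E_N\leq E_n(r-N+n)-E_n\lesssim\frac{nM}{r-N+M}.
    \end{align*}
    The last statement follows since $M/(r-N+M)$ is non-decreasing in $M$.
\end{proof}

\begin{remark}
    Theorem \ref{thm:main} concerns the energy and makes no claim on the distance to $u$. It is also an existence result. The orbitals indexed by $\mc P$ are explicit and depend only on the positions of the nuclei, but up to $N$ further orbitals depend on the ground state. We have not tried to optimize $C$ or its dependence on $Z$.
\end{remark}

\begin{remark}
    The proof also bounds directional singular values of the kind studied in \cite{AN2}. Let $u$ be a normalized ground state with $N\geq2$, and let $\sigma_k$ be the singular values of $\nabla_{x_1}u$ in $L^2(\Omega)^3\otimes L^2(\Omega^{N-1})$. By Lemma \ref{lemma:tail} and \eqref{eq:sum}, $\|\nabla_{x_1}Q^{(1)}u\|_0^2\lesssim1/L$. Thus, under Assumption \ref{ass:nuclei} and uniformly in $N$,
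    \begin{align*}
        \sum_{k>r}\sigma_k^2\lesssim\frac M{r+M}.
    \end{align*}
\end{remark}

\section{Sharpness of the Error Bound}\label{sec:lower}
Let $\mathsf h_n$ be the $n$-electron Hamiltonian for a single nucleus of charge $6$. Its two-electron ground state energy $\mathsf e$ satisfies $\mathsf e\leq-36+15/4$, as is seen by testing with the doubly occupied hydrogenic ground state. It is an isolated simple eigenvalue. The normalized eigenfunction $\psi$ is the spin singlet times a continuous, exponentially decaying function $\psi_0$ that is positive everywhere, see \cite{RS, AS}.

We regard $\nabla_{x_1}\psi$ as the kernel of an operator that maps scalar functions of the first variable to vector fields of the second variable. Let $s_k$ be its singular values. By the main theorem of \cite{Sob}, specialized to two electrons, $ks_k$ converges to a positive multiple of $\int|\psi_0(x,x)|\,dx$. Hence, for some $c_0>0$,
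\begin{align}\label{eq:sobolev}
    s_k\geq c_0/k,\qquad k\geq1.
\end{align}
The following theorem shows that many such ions can not save orbitals by sharing them.

\begin{theorem}\label{thm:lower}
    There is an absolute constant $c>0$ with the following property. Let $M\geq1$, $N=2M$ and $r\geq N$. If $M$ nuclei of charge $6$ have sufficiently large mutual distances, depending on $M$ and $r$, then
    \begin{align*}
        E_N(r)-E_N\geq c\,\frac{NM}{r-N+M}.
    \end{align*}
\end{theorem}
\begin{proof}
    In this proof all constants are absolute. Since $NM/(r-N+M)\leq4M^2/r$, it suffices to obtain a lower bound of order $M^2/r$.

    Set $\mathsf k_n:=\mathsf h_n+9(n-2)-\mathsf e$, with $\mathsf h_0=0$. Dropping the repulsion gives $\mathsf h_1\geq-18$ and $\mathsf h_n\geq-36-\frac92(n-2)$ for $n\geq2$. Thus, $\mathsf k_n\geq3/4$ for $n\neq2$. Moreover, $\mathsf k_2\psi=0$ and $\mathsf k_2\gtrsim1$ on the orthogonal complement of $\psi$. By Hardy's inequality, $\mathsf k_1\gtrsim1-\Delta$, and $\mathsf k_2\gtrsim1-\Delta$ on this complement.

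    Let the mutual distances be at least $\Upsilon$. Choose smooth functions with $\sum_{\nu=0}^M\chi_\nu^2=1$ and $|\nabla\chi_\nu|\lesssim1/\Upsilon$, such that for $\nu\geq1$ the function $\chi_\nu$ is supported in $B(a_\nu,\Upsilon/3)$ and equals one on $B(a_\nu,\Upsilon/4)$. The map $\iota f:=(\chi_\nu f)_\nu$ is an isometry from $L^2(\Omega)$ to $L^2(\{0,\ldots,M\}\times\Omega)$. We call $\nu$ the label of a variable.

    Let $v\in\mc T_r^N$ be normalized, with orbital space $U$, and put $\tilde v:=\iota^{\otimes N}v$. For $\nu\geq1$, let $v_\nu^n$ be $\binom Nn^{1/2}$ times the restriction of $\tilde v$ to the set where exactly the first $n$ variables have label $\nu$. Then, $\sum_n\|v_\nu^n\|_0^2=1$ and $\sum_{\nu,n}n\|v_\nu^n\|_0^2\leq2M$. We use the identity $\sum_\nu|\nabla(\chi_\nu f)|^2=|\nabla f|^2+|f|^2\sum_\nu|\nabla\chi_\nu|^2$, and we drop the kinetic energy with label $0$ and the repulsion of all pairs without a common label $\nu\geq1$. This gives
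    \begin{align*}
        \dpair{v}{H_Nv}\geq\sum_{\nu\geq1}\sum_n\dpair{v_\nu^n}{\mathsf h_nv_\nu^n}-o(1).
    \end{align*}
    Here, $\mathsf h_n$ is centered at $a_\nu$ and acts on the first $n$ variables, and $o(1)\to0$ as $\Upsilon\to\infty$, uniformly in $v$. Testing with truncated translates of $\psi$ shows $E_N\leq M\mathsf e+o(1)$. Therefore,
    \begin{align*}
        \Sigma:=\sum_{\nu\geq1}\sum_n\dpair{v_\nu^n}{\mathsf k_nv_\nu^n}\leq\dpair{v}{H_Nv}-E_N+o(1),
    \end{align*}
    and it remains to prove $\Sigma\gtrsim M^2/r$.

    Write $v_\nu^2=\psi\otimes\Theta_\nu+\Xi_\nu$, with $\Xi_\nu$ orthogonal to $\psi$ in the first two variables, and let $\lambda_\nu:=\|\Theta_\nu\|_0^2\leq1$. By the bounds on $\mathsf k_n$,
    \begin{align}\label{eq:gap}
        \sum_{\nu\geq1}\Big(1-\lambda_\nu+\|\nabla_{x_1}\Xi_\nu\|_0^2+\|\nabla_{x_1}v_\nu^1\|_0^2\Big)\lesssim\Sigma.
    \end{align}
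    We extend $\Theta_\nu$ by zero. For $x_1$ with label $\nu\geq1$ and $x_2$ with any label, define
    \begin{align*}
        \Gamma(x_1,x_2):=\binom N2^{1/2}\int\tilde v(x_1,x_2,Y)\overline{\Theta_\nu(Y)}\,dY.
    \end{align*}
    Since $\Gamma(x_1,\cdot)\in\iota U$, the operator with kernel $\nabla_{x_1}\Gamma$, understood as above, has rank at most $3r$.

    If $x_2$ has the same label $\nu$ as $x_1$, then $\Gamma=\lambda_\nu\psi+\int\Xi_\nu\overline{\Theta_\nu}\,dY$. Otherwise, $\Gamma=\sqrt{(N-1)/2}\int v_\nu^1\overline{\Theta_\nu}\,dY$. By the Pauli principle, any antisymmetric function $f$ of $N-1$ variables satisfies
    \begin{align*}
        \sqrt{N-1}\,\Big\|\int f(\cdot,Y)\overline{\Theta_\nu(Y)}\,dY\Big\|_0\leq\|f\|_0\|\Theta_\nu\|_0.
    \end{align*}
    We apply this to $f=\nabla_{x_1}v_\nu^1(x_1,\cdot)$. Together with \eqref{eq:gap}, we obtain
    \begin{align}\label{eq:block}
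        \Big\|\nabla_{x_1}\Gamma-\bigoplus_{\nu=1}^M\lambda_\nu\nabla_{x_1}\psi\Big\|_0^2\lesssim\Sigma.
    \end{align}

    If $\sum_\nu(1-\lambda_\nu)\geq M/4$, then $\Sigma\gtrsim M\geq M^2/r$ by \eqref{eq:gap}. Otherwise, at least $M/2$ of the $\lambda_\nu$ are at least $1/2$. Let $k:=\lceil12r/M\rceil$. By \eqref{eq:sobolev}, the block diagonal operator in \eqref{eq:block} has at least $6r$ singular values that are not smaller than $c_0/(2k)$. Since the truncated singular value decomposition is the best approximation of rank $3r$,
    \begin{align*}
        \Sigma\gtrsim3r\Big(\frac{c_0}{2k}\Big)^2\gtrsim\frac{M^2}r.
    \end{align*}
    Taking $\Upsilon$ large enough completes the proof.
\end{proof}

\end{document}
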